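# SHARP RATE BOUNDS FOR THE NEAREST-HYPERPLANE ACCELERATION OF CIMMINO'S METHOD IN GENERAL POSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear acceleration method of Appleby and Smolarski computes $p$ successive centroids, then $q$ more, and follows the ray through the two resulting points to the nearest of $n$ hyperplanes with a common point. They proved that this move reduces the error. This article determines how much it gains. Let $\mu$ be the convergence factor of the centroid iteration, and let $\chi=np\log(1/\mu)$. If $q$ divides $p$ and the data are in general position, the method is asymptotically at least
$$\frac{p}{p+q}\left(1+\frac{\log(1+\theta\chi)}{\chi}\right),\qquad \theta=3.591\ldots,$$
times as fast as that iteration, per centroid computed. For every $\chi>0$, this is the exact infimum over such problems. We also give an error bound for all $p,q$ without general position, and we extend the error reduction theorem to closed convex sets in Hilbert space.

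**Key words.** Row action methods, Cimmino, linear acceleration, convergence rate, rule of signs, convex feasibility

**AMS subject classifications.** 65F10, 65J05, 90C25

## 1. Introduction.

This article analyzes the algorithm LA$_N$ of Appleby and Smolarski [2], which projects a vector $f\in\mathbb R^m$ onto the solution set of a consistent system $Gu=c$ of $n$ equations. A *centroid step* replaces a point by the average of its projections onto the $n$ hyperplanes. This is Cimmino's step [7] with projections in place of reflections. One iteration of LA$_N$ takes $p$ centroid steps to a point $a$ and $q$ more to a point $b$. It then follows the ray from $a$ through $b$ until it meets a hyperplane.

The main result of [2], Theorem 4.1 with Corollary 4.4, states that this last move reduces the distance to every solution and that the iterates converge. It does not measure the reduction, and the influence of the repetition counts is left as a question in [2, sec. 10]. The difficulty is that a single move can be arbitrarily short. We show that long moves must recur with a definite frequency, and we derive rates from this.

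When $q$ divides $p$ and the data are in general position, we obtain the exact worst-case speed-up as a function of $\chi=np\log(1/\mu)$, where $\mu$ is the convergence factor of the centroid step. For $p=q$, the choice tested in [2], the guaranteed speed-up tends to $2.295\ldots$ as $\chi\to0$, which is the ill-conditioned regime. Above a threshold $\chi\approx2.18$, LA$_N$ can be slower than centroid steps alone.

Section 2 fixes notation, and section 3 reviews earlier work. Section 4 proves the rate bounds, and section 5 constructs systems showing their sharpness in general position. Section 6 treats convex sets, and section 7 evaluates the results.

## 2. Background and Notation.

Let $G$ have unit rows $g_i^T$ and rank at least two, and let $\mathcal G$ be the solution set. We place the origin at the projection of $f$ onto $\mathcal G$. Then $c=0$, the iterates lie in the row space $\mathcal R$ of $G$, and the norm of an iterate is its error. The centroid step is
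$$T=I-M,\qquad M=\frac1nG^TG .$$
Since $M$ has trace one and rank at least two, the eigenvalues of $T$ on $\mathcal R$ lie in $(0,1)$. The largest is $\mu=1-\sigma^2/n$, where $\sigma$ is the least nonzero singular value of $G$. Fix integers $p,q\ge1$ and put $Q=I-T^q$.

ALGORITHM 1 (LA$_N$): Set $x_0=f$. For $k=1,2,\dots$, as long as $x_{k-1}\neq0$:

1. Compute $a_k=T^px_{k-1}$ and $b_k=T^qa_k$.
2. Find the least $\delta_k>0$ for which $a_k+\delta_k(b_k-a_k)$ lies on one of the hyperplanes not containing $a_k$.
3. Set $x_k=a_k+\delta_k(b_k-a_k)=(I-\delta_kQ)a_k$.

This is the ray rule of [2, Theorem 4.1], with hyperplanes through $a_k$ ignored so that the move is nonzero. (The implementation in [2, sec. 5.3] also considers intersections behind $a_k$. We do not analyze that variant.) After termination, all iterates are taken to be zero. Define
$$\rho=\limsup_{k\to\infty}\|x_k\|^{1/k},\qquad S=\frac{\log\rho}{(p+q)\log\mu}.$$
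Thus $S$ is the *speed-up* over the rate $\mu$, per centroid computed.

We say that $(G,f)$ is in *general position* if no nonzero component of $f$ in an eigenspace of $T$ is orthogonal to a row of $G$. For almost every $G$, this holds for all $f$. To see this, suppose inductively that the nonzero eigenvalues of $G^TG$ are almost surely simple for $n-1$ rows. An eigenvector with nonzero eigenvalue that is orthogonal to $g_i$ remains one when row $i$ is deleted. It therefore lies on one of finitely many lines, and almost every $g_i$ is orthogonal to none of them. This also excludes multiple nonzero eigenvalues, which completes the induction.

The rates involve the constants
$$t_A=\min_{0<u<1}\frac{1+u^{-A}}{1-u}\quad(A>0),\qquad \theta=\min_{s>0}\frac{1+e^s}{s}=3.591\ldots.$$
Substituting $u=e^{-s/A}$ shows that
$$t_A\ge\theta A,\qquad \lim_{A\to\infty}t_A/A=\theta. \tag{2.1}$$
For a positive integer $K$, put
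$$R_K=\mu^p\left[1+(\mu^{-q}-1)\,t_{Kp/q}\right]^{-1/K}. \tag{2.2}$$

## 3. History of Acceleration Methods.

Extrapolation along a line was applied to projection methods by Pierra [14], Gearhart and Koshy [10], and Dax [8]. Later developments include [4] and the work of Cegielski and Censor [6]. López and Raydan [13] and López [12] gave geometric accelerations of the Dykstra and von Neumann–Halperin algorithms. Sharp rates are available for the unaccelerated Cimmino method (see, e.g., [15]) and for line search methods on two subspaces (see [5] and its references).

A line search comes with a guaranteed gain at each iteration. The nearest-hyperplane rule does not, and we know of no rate analysis for it beyond [2].

Our proofs borrow three ideas.

- Lemma 4.3 uses the variation-diminishing arguments of total positivity [11].
- The study of normalized gradient iterations goes back to Akaike [1]. Passing to invariant measures and canceling logarithms of eigencomponents is the method used by Yang and Yuan [16] for the Barzilai–Borwein iteration.
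- Section 5 uses a regularity property of frames from Dykema and Strawn [9].

The versions needed here are proved below.

## 4. The Rate of the LA$_N$ Method.

Let $N=nq/\gcd(p,q)$, so that $N=n$ whenever $q$ divides $p$.

THEOREM 4.1. *Algorithm 1 is well defined and has the following properties.*

*(i) The distance to each point of $\mathcal G$ decreases strictly along the whole segment from $a_k$ to $x_k$. Moreover, for every $k$,*
$$\|x_k\|\le\mu^{\,pk+q\max\{0,\;k/N-\operatorname{rank}G-1\}}\,\|f\|.$$
*In particular, $\rho\le\mu^{p+q/N}$.*

*(ii) If $(G,f)$ is in general position, then $\rho\le R_N$.*

The proof rests on three lemmas. The first shows that the nearest hyperplane is met no later than the best point on the ray.

LEMMA 4.2. *For $0\ne a\in\mathcal R$, the step $\delta$ of Algorithm 1 exists and satisfies $\delta\|Qa\|^2\le\langle a,Qa\rangle$.*

*Proof.* We have $\sum_i(g_i^Ta)(g_i^TQa)=n\langle a,MQa\rangle>0$. Hence some term is positive, and $\delta$ is the least of the corresponding ratios $g_i^Ta/g_i^TQa$. It follows that $\delta(g_i^Ta)(g_i^TQa)\le(g_i^Ta)^2$ for every $i$. Summing gives
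$$\delta\langle a,MQa\rangle\le\langle a,Ma\rangle .$$

Write $Q=\psi(M)$, where $\psi(\lambda)=1-(1-\lambda)^q$. Both $\psi(\lambda)$ and $\lambda/\psi(\lambda)$ are nondecreasing on $(0,1)$. Let $a^{(j)}$ be the component of $a$ belonging to the eigenvalue $\lambda_j$ of $M$. Chebyshev's sum inequality for these two functions, with weights $\psi(\lambda_j)\|a^{(j)}\|^2$, gives
$$\|Qa\|^2\langle a,Ma\rangle\le\langle a,Qa\rangle\langle a,MQa\rangle .$$
The two displayed inequalities prove the claim. ∎

LEMMA 4.3. *Let $z_1>\dots>z_d$, $\gamma_1,\dots,\gamma_d$, and nodes $\beta_1,\dots,\beta_K$ be real numbers. Put*
$$\phi_k=\sum_{j=1}^d\gamma_j\prod_{l=1}^k(z_j-\beta_l),\qquad 0\le k\le K.$$
*Suppose that some term in the sum for $\phi_K$ is nonzero, and that exactly $L$ nodes satisfy $\beta_l\ge z_d$. Then at most $d+L$ of the $\phi_k$ vanish.*

*Proof.* Call indices $k_0<\dots<k_r$ an *alternation* if the numbers $(-1)^i\phi_{k_i}$ are all nonnegative or all nonpositive. The zeros form an alternation, so it suffices to show that every alternation has at most $d+L$ indices.

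First let $L=0$. We discard terms with $\gamma_j=0$ and use induction on $d$. For $d=1$, the sequence has one strict sign. For $d>1$, divide $\phi_k$ by the positive number $\prod_{l\le k}(z_d-\beta_l)$. The consecutive differences of the resulting sequence are positive multiples of
$$\sum_{j<d}\gamma_j(z_j-z_d)\prod_{l\le k}(z_j-\beta_l).$$
Between successive indices of an alternation, some difference has the corresponding weak sign. The differences thus have an alternation with one index fewer, and the induction hypothesis applies.

Now call a node *large* if it is at least $z_d$, and *small* otherwise. If the large nodes all come first, the preceding case applies to $\phi_L,\dots,\phi_K$. Only $L$ indices precede these, so the bound follows.

Any other order is reached from such an order by exchanging adjacent nodes $\beta_l,\beta_{l+1}$ with $\beta_l$ large and $\beta_{l+1}$ small. An exchange alters only $\phi_l$, replacing it by $\phi_l+(\beta_l-\beta_{l+1})\phi_{l-1}$. Consider an alternation of the new sequence that uses $l$. Either the old $\phi_l$ has the required weak sign, or $\phi_{l-1}$ has that sign strictly. In the latter case $l-1$ is not in the alternation and can replace $l$. Hence an exchange cannot lengthen the longest alternation. ∎

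LEMMA 4.4. *Let $y_0$ be a sum of eigenvectors of $T$ with eigenvalues $\mu_1>\dots>\mu_d>0$, and let*
$$y_l=(I-\delta_lQ)T^py_{l-1},\qquad \delta_l\ge0,\quad 1\le l\le k.$$
*Say that step $l$ hits row $i$ if $g_i^Ty_l=0$ while some eigencomponent of $y_{l-1}$ is not orthogonal to $g_i$. Say that it is long if $\delta_l(1-\mu_d^q)\ge1$. If every step hits some row, then at least $k/N-d-1$ steps are long.*

*Proof.* Let $L$ be the number of long steps, and put $z_j=\mu_j^q$ and $q'=q/\gcd(p,q)$. For $\delta_l>0$,
$$I-\delta_lQ=\delta_l(T^q-\beta_lI),\qquad \beta_l=1-1/\delta_l,$$
and the step is long exactly when $\beta_l\ge z_d$.

Fix a row $i$ and a residue class of steps modulo $q'$, with first member $l_0$. Between successive members of the class, the centroid steps contribute $pq'/q$ factors $T^q$, and $pq'/q$ is a positive integer. The numbers $g_i^Ty_l$, for $l$ in the class, are therefore positive multiples of distinct terms of a sequence $\phi$ of the form in Lemma 4.3. Its coefficients are $\gamma_j=\mu_j^{pl_0}g_i^Ty_0^{(j)}$, where $y_0^{(j)}$ is the $j$th eigencomponent of $y_0$. Its nodes are the $\beta_l$, omitted when $\delta_l=0$, together with a zero for each factor $T^q$. At most $L$ nodes are large.

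If the class contains more than one hit of row $i$, end the sequence at the member of the class preceding the last hit. By the definition of a hit, the final sum has a nonzero term. Lemma 4.3 allows at most $d+L$ hits up to that point, and hence at most $d+L+1$ in all. Summing over the $nq'=N$ choices of row and class gives $k\le N(d+L+1)$. ∎

*Proof of Theorem 4.1(i).* The function $s\mapsto\|a_k-sQa_k\|^2$ decreases strictly up to $s=\langle a_k,Qa_k\rangle/\|Qa_k\|^2$. Lemma 4.2 and the orthogonality of $\mathcal G$ and $\mathcal R$ give the first assertion. Consequently, $\|x_l\|\le\mu^p\|x_{l-1}\|$ at every step.

At a long step, $\delta_l>1$, so $\|x_l\|\le\|b_l\|\le\mu^{p+q}\|x_{l-1}\|$. Every step hits a row, because $x_l$ lies on a hyperplane that does not contain $a_l$. The bound now follows from Lemma 4.4, with $d\le\operatorname{rank}G$. ∎

*Proof of Theorem 4.1(ii).* We may assume $\rho>0$. Let $v_1,\dots,v_d$ be the normalized nonzero eigencomponents of $f$, with eigenvalues $\mu_1>\dots>\mu_d$. All iterates lie in their span $E$, and $g_i^Tv_j\ne0$ for all $i,j$.

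*Step 1: An invariant measure.* Let $\Omega$ consist of all sequences $(y_{k-1},\delta_k,r_k)_{k\ge1}$ in which the $y_k$ are unit vectors of $E$, $0\le\delta_k\le(1-\mu^q)^{-1}$, $0\le r_k\le1$, and
$$r_ky_k=(I-\delta_kQ)T^py_{k-1}, \tag{4.1}$$
$$\delta_k\|QT^py_{k-1}\|^2\le\langle T^py_{k-1},QT^py_{k-1}\rangle, \tag{4.2}$$
$$\prod_i g_i^Ty_k=0. \tag{4.3}$$
These conditions are closed. Thus $\Omega$ is a compact metrizable space, which the shift $\pi$ maps continuously into itself. By Lemma 4.2, our trajectory defines a point of $\Omega$, with $y_k=x_k/\|x_k\|$ and $r_k=\|x_k\|/\|x_{k-1}\|$.

Form the empirical measures of the first $k$ shifts of this point. Choose a subsequence along which $\|x_k\|^{1/k}\to\rho$ and these measures converge weakly. The limit $\nu$ is a $\pi$-invariant probability measure. Testing against the continuous functions $\log\max\{r_1,\varepsilon\}$ and letting $\varepsilon\downarrow0$ gives
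$$\log\rho\le\int\log r_1\,d\nu .$$
In particular, $\log r_1$ is integrable, and almost surely every $r_k$ is positive.

By (4.1), the support $\{j:v_j^Ty_k\ne0\}$ can then only shrink as $k$ increases. Its expected size is independent of $k$, so it is almost surely constant along the sequence. The finitely many possible supports thus divide $\Omega$, up to null sets, into invariant parts. Conditioning on each part of positive measure, it suffices to prove
$$\int\log r_1\,d\nu\le\log R_N$$
when the support is almost surely a fixed set $\mathcal J$.

*Step 2: Two identities.* By (4.3) and general position, $\mathcal J$ has at least two elements. Let $j_1=\min\mathcal J$ and $j_2=\max\mathcal J$, and put
$$z=\mu_{j_1}^q,\qquad u=\mu_{j_2}^q/z\in(0,1),\qquad \kappa=1/z-1.$$
Inequality (4.2) gives $\delta_1(1-z)\le1$. This inequality is strict, because component $j_1$ survives. Define
$$t=\frac{\delta_1z}{1-\delta_1(1-z)}\ge0 .$$
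The operator $(I-\delta_1Q)T^p$ multiplies components $j_1$ and $j_2$, respectively, by
$$\frac{z^{p/q}}{1+\kappa t}\qquad\text{and}\qquad \frac{z^{p/q}}{1+\kappa t}\;u^{p/q}\bigl(1-t(1-u)\bigr). \tag{4.4}$$

For $j=j_1$ or $j_2$, let $F=\log|v_j^Ty_0|$. Then $F\circ\pi-F$ is the logarithm of the absolute value of the corresponding multiplier, minus $\log r_1$. Its positive part is therefore integrable.

The bounded functions $F_C=\max\{F,-C\}$ satisfy $\int(F_C\circ\pi-F_C)\,d\nu=0$. As $C\to\infty$, the positive and negative parts of $F_C\circ\pi-F_C$ increase to those of $F\circ\pi-F$. Hence $F\circ\pi-F$ is integrable with mean zero. Applying this to both multipliers in (4.4) yields
$$\int\log r_1\,d\nu=\frac pq\log z-\int\log(1+\kappa t)\,d\nu, \tag{4.5}$$
$$\int\log|1-t(1-u)|\,d\nu=\frac pq\log\frac1u . \tag{4.6}$$

*Step 3: The contribution of the long steps.* Apply Lemma 4.4 to the vectors $r_1\cdots r_ky_k$, using only the eigenvalues indexed by $\mathcal J$. Every step hits a row, by (4.3) and general position. By (4.4), the first step is long exactly when $t(1-u)\ge1$. Let $w$ be the probability of this event. Integrating the count in Lemma 4.4 gives $kw\ge k/N-d-1$ for every $k$, so $w\ge1/N$. Put
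$$A=Np/q,\qquad \vartheta=1/(Nw)\in(0,1].$$

Outside this event, the integrand in (4.6) is nonpositive. On the event, the conditional mean of $s=\log(t(1-u)-1)$ is therefore at least $\vartheta A\log(1/u)$. Also, on the event,
$$\log(1+\kappa t)=\log\left(1+\kappa\,\frac{1+e^s}{1-u}\right),$$
which is a convex increasing function of $s$. Since $\log(1+\kappa t)\ge0$ everywhere, Jensen's inequality gives
$$\int\log(1+\kappa t)\,d\nu\ge w\log\left(1+\kappa\,\frac{1+u^{-\vartheta A}}{1-u}\right).$$
The inequality $1-u^\vartheta\ge\vartheta(1-u)$ implies
$$\frac{1+u^{-\vartheta A}}{1-u}\ge\vartheta\,\frac{1+(u^\vartheta)^{-A}}{1-u^\vartheta}\ge\vartheta t_A .$$
By concavity of the logarithm, $w\log(1+\vartheta\kappa t_A)\ge N^{-1}\log(1+\kappa t_A)$. Substitution in (4.5) gives
$$\int\log r_1\,d\nu\le\frac1N\log\frac{z^A}{1+(1/z-1)t_A}.$$
The right side increases with $z$, and at $z=\mu^q$ it equals $\log R_N$. Since $z\le\mu^q$, the proof is complete. ∎

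COROLLARY 4.5. *Let $\chi=Np\log(1/\mu)$. If $(G,f)$ is in general position, then*
$$S\ge\frac p{p+q}\left(1+\frac{\log(1+\theta\chi)}{\chi}\right). \tag{4.7}$$

*Proof.* By (2.1) and $\mu^{-q}-1\ge q\log(1/\mu)$, Theorem 4.1(ii) gives $-N\log\rho\ge\chi+\log(1+\theta\chi)$. Divide by $N(p+q)\log(1/\mu)$. ∎

## 5. Systems Approaching the Bound.

The bound $R_N$ corresponds to one substantial move in every $N$ iterations, with the other moves contributing nothing. The next theorem shows that this pattern can be approached.

THEOREM 5.1. *Suppose that $q$ divides $p$. Let $K,h$ be positive integers, let $n=K+4h$, and let $\mu\in(0,1)$ satisfy*
$$3n\left(\log\frac1\mu+\frac1{pK}\right)\le2h. \tag{5.1}$$
*For every $\varepsilon>0$, there are $n$ hyperplanes in $\mathbb R^4$ with centroid factor $\mu$, and a starting point in general position, for which $\rho>R_K-\varepsilon$.*

*Proof.* We first prescribe a trajectory and then construct hyperplanes that produce it. Put $z=\mu^q$, $\kappa=1/z-1$, and $A=Kp/q\ge1$. The centroid map will be
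$$T=\operatorname{diag}\bigl(\mu,\ \mu u_2^{1/q},\ \mu u_3^{1/q},\ \mu_4\bigr),\qquad 0<u_3<u_2<1.$$
For a scale $\zeta>0$ to be chosen later, represent positive multiples of $(1,\zeta y_2,\zeta y_3,0)^T$ by the point $y=(y_2,y_3)$.

A *move with parameter* $t>0$ means $\delta=t/(z+t(1-z))$. As in (4.4), $T^p$ multiplies $y_j$ by $u_j^{p/q}$, and the move multiplies $y_j$ by $1-t(1-u_j)$. Together they multiply the first coordinate of the vector by $\mu^p/(1+\kappa t)$.

*Step 1: A periodic trajectory.* By the definition of $t_A$, the function $u^A(t_A(1-u)-1)$ has maximum $1$ on $(0,1)$. The maximum is attained only at
$$u^*=\frac A{A+1}\left(1-\frac1{t_A}\right).$$
Since $t_A>3A$, we have $\log(1/u^*)\le1/A+1/(t_A-1)<3/(2A)$.

Choose $t$ slightly larger than $t_A$, and then choose $\tau\in(0,1)$ small. The function
$$F_t(u)=u^A\bigl(1-\tau(1-u)\bigr)^{K-1}\bigl(t(1-u)-1\bigr)$$
is strictly log-concave on $(0,1-1/t)$, vanishes at both ends, and exceeds $1$ at $u^*$. Thus $F_t=1$ has two simple roots $u_3<u_2$ in this interval. They tend to $u^*$ as $t\to t_A$ and $\tau\to0$.

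Start at $y=(1,1)$, and use the $K$ parameters $\tau,\dots,\tau,t$ twice in succession. We keep the names $a_l,x_l$ for the representing points. Then $x_K=(-1,-1)$ and $x_{2K}=(1,1)$, and the second half of the trajectory is the negative of the first.

Up to $a_K$, the points lie in the positive quadrant, and their slopes $s=y_3/y_2$ satisfy
$$1=s(x_0)>s(a_1)>s(x_1)>\dots>s(x_{K-1})>s(a_K)>0.$$
Define $\ell_k(y)=y_3-s(x_k)y_2$ for $1\le k\le K$. For $1\le l\le2K$, we claim that
$$\begin{aligned}
&\ell_k(a_l)\ne0\quad\text{and}\quad \ell_k(x_l)=0&&\text{if } l\in\{k,k+K\},\\
&\ell_k(a_l)\,\ell_k(x_l)>0&&\text{otherwise.}
\end{aligned}\tag{5.2}$$
For $l<K$, this follows from the ordering of the slopes. For $l=K$, we have $\ell_k(a_K)<0$ and $\ell_k(x_K)=s(x_k)-1$, which is negative for $k<K$ and zero for $k=K$. The remaining cases follow by symmetry.

*Step 2: A perturbation.* The lines $\ell_k=0$ pass through the origin, which would violate general position. Replace the last of the $2K$ parameters by a nearby $t'\ne t$, and replace $u_2,u_3$ by the nearby roots of $F_tF_{t'}=1$. These roots exist by the implicit function theorem. The trajectory from $(1,1)$ again has period $2K$.

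The coordinates of $x_{k+K}$ are those of $x_k$ multiplied by $-F_t(u_j)$ if $k<K$, and by $-F_{t'}(u_j)$ if $k=K$. If either multiplier were the same for $j=2$ and $j=3$, then so would be the other, and hence so would be
$$\frac{F_{t'}(u_j)}{F_t(u_j)}=\frac{t'(1-u_j)-1}{t(1-u_j)-1}.$$
This is impossible, because the right side is an injective function of $u_j$. The line through $x_k$ and $x_{k+K}$ therefore misses the origin.

Redefine $\ell_k$ to be an affine function vanishing on this line, with coefficients close to the old ones. For $t'$ close to $t$, (5.2) still holds, and all three coefficients of $\ell_k$ are nonzero.

*Step 3: The rows.* Let $\lambda_1=1-\mu$, and let $\lambda_j=1-\mu u_j^{1/q}$ for $j=2,3$. For $u_2,u_3$ close to $u^*$, (5.1) gives
$$\lambda_1+\lambda_2+\lambda_3<3\log\frac1\mu+\frac3{pK}\le\frac{2h}{n}<\frac12 .$$
Put $\lambda_4=1-\lambda_1-\lambda_2-\lambda_3$ and $\mu_4=1-\lambda_4$. Then $\lambda_1<\lambda_2<\lambda_3<\lambda_4$. Also put $\alpha_j=n\lambda_j/(4h)$ for $j\le3$, and $\alpha_4=1-\alpha_1-\alpha_2-\alpha_3>1/2$.

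Take as rows $h$ copies of each of the four unit vectors
$$(\sqrt{\alpha_1},\ \pm\sqrt{\alpha_2},\ \pm\sqrt{\alpha_3},\ \pm\sqrt{\alpha_4})$$
with an even number of minus signs. The outer products of these four vectors sum to $4\operatorname{diag}(\alpha_j)$, so the vectors form a basis. No two are orthogonal, because $\alpha_4>1/2$. Choose $\zeta$ so small that each has positive inner product with $(1,\zeta y_2,\zeta y_3,0)^T$ at all the points $y=a_l,x_l$.

Let $\hat\ell_k\in\mathbb R^3$ be the unit vector whose inner product with $(1,\zeta y_2,\zeta y_3)^T$ is a fixed positive multiple of $\ell_k(y)$. The remaining $K$ rows are
$$\bigl(\eta\hat\ell_k^T,\ \sqrt{1-\eta^2}\bigr).$$
At $\eta=0$, the complete matrix satisfies $G^TG=n\operatorname{diag}(\lambda_j)$.

For small $\eta>0$, this identity can be restored by slightly moving one copy of each of the four basis vectors. Indeed, consider the map sending four unit vectors to the sum of their outer products, a symmetric matrix of trace four. If a traceless symmetric matrix $W$ is orthogonal to the range of its derivative, each of the four vectors is an eigenvector of $W$. Our vectors span $\mathbb R^4$ and are pairwise nonorthogonal, so $W$ is scalar, and hence zero. The derivative is therefore surjective, and the implicit function theorem supplies the correction. The same argument lets us separate the repeated rows slightly.

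Now $T$ has the prescribed form. Every row has nonzero first three entries, so $f=(1,\zeta,\zeta,0)^T$ is in general position. The $4h$ auxiliary hyperplanes miss every segment $[a_l,x_l]$. By (5.2), the other hyperplanes first meet that segment at $x_l$. Algorithm 1 thus follows the prescribed trajectory, and
$$\rho^{2K}=\frac{\mu^{2Kp}}{(1+\kappa\tau)^{2K-2}(1+\kappa t)(1+\kappa t')}.$$
This tends to $R_K^{2K}$ as $\tau\to0$ and $t,t'\to t_A$. ∎

COROLLARY 5.2. *Fix $p$ and $q$, with $q$ dividing $p$.*

*(i) For every $\chi>0$, the infimum of $S$ over all problems in general position with $np\log(1/\mu)=\chi$ equals the right side of (4.7).*

*(ii) For every $\mu\in(e^{-1/6},1)$, the supremum of $\rho$ over all problems in general position with centroid factor $\mu$ equals $\mu^p$.*

*Proof.* For (i), fix an integer $h>3(\chi+1)/(2p)$, let $K\to\infty$, and set $\mu=e^{-\chi/(np)}$. Condition (5.1) eventually holds. By (2.1) and (2.2),
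$$-K\log R_K\to\chi+\log(1+\theta\chi),$$
while $K(p+q)\log(1/\mu)\to\chi(p+q)/p$. Theorem 5.1 and Corollary 4.5 give the claim.

For (ii), take $h=CK$, where the integer $C$ satisfies $3(1+4C)\log(1/\mu)<2C$. Then (5.1) holds for large $K$, and $R_K\to\mu^p$. The upper bound is Theorem 4.1(i). ∎

The proof of [2, Corollary 4.4] asserts that acceleration cannot worsen the rate of the centroid iteration. This is true when only the first $p$ centroid steps of an iteration are counted. By Corollary 5.2(ii), it can fail when all $p+q$ are counted.

## 6. Extension to Convex Sets.

An extension to convex sets is suggested in [2, sec. 2]. Let $C_1,\dots,C_n$ be closed convex subsets of a real Hilbert space, with nonempty intersection $C$. Let $P_i$ be their projections, and let $T=\frac1n\sum_iP_i$.

For $a\notin C_i$, let $H_i$ be the hyperplane through $P_ia$ orthogonal to $a-P_ia$. We use these supporting hyperplanes in step 2 of Algorithm 1, and we stop with $x_k=a_k$ if $a_k\in C$. When the sets are hyperplanes, this is the original algorithm.

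THEOREM 6.1. *Let $a\notin C$ and $b=T^qa$. The ray from $a$ through $b$ meets at least one $H_i$, and the first such point $x^*$ satisfies*
$$\|x^*-x\|<\|a-x\|\qquad\text{for all }x\in C.$$
*The resulting algorithm converges weakly to a point of $C$.*

For $q=1$, the inequality follows from Pierra's extrapolation [14]. For general $q$, we compare the step with a telescoping estimate of the kind used in [6].

*Proof.* Let $D(y)^2=\frac1n\sum_i\|y-P_iy\|^2$, and put $y_l=T^la$, $D_l=D(y_l)$, and $w_l=y_l-y_{l+1}$. Since $y_{l+1}$ is the average of the points $P_iy_l$,
$$D_{l+1}^2\le\frac1n\sum_i\|y_{l+1}-P_iy_l\|^2=D_l^2-\|w_l\|^2. \tag{6.1}$$
The projection inequality gives $\langle y_l-x,w_l\rangle\ge D_l^2$ for $x\in C$. Hence
$$\|y_l-x\|^2-\|y_{l+1}-x\|^2\ge2D_l^2-\|w_l\|^2\ge D_l^2+D_{l+1}^2. \tag{6.2}$$
As $D_0>0$, we have $w_0\ne0$, and so $D_q<D_0$.

Put $e_i=a-P_ia$. From $\langle e_i,P_ib-P_ia\rangle\le0$ we obtain
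$$\langle e_i,a-b\rangle\ge\|e_i\|^2-\|e_i\|\,\|b-P_ib\|.$$
By the Cauchy–Schwarz inequality, the average of the left sides is at least $D_0(D_0-D_q)>0$. The ray meets $H_i$ when $\delta\langle e_i,a-b\rangle=\|e_i\|^2$. Thus a first intersection exists, and averaging as in Lemma 4.2 gives
$$\delta\le\frac{D_0}{D_0-D_q}. \tag{6.3}$$

Let $\Sigma=\sum_{l<q}(D_l^2+D_{l+1}^2)>0$. Expanding $x^*=(1-\delta)a+\delta b$ and summing (6.2), we find
$$\|x^*-x\|^2\le\|a-x\|^2-\delta\bigl(\Sigma-(\delta-1)\|b-a\|^2\bigr).$$
This settles the case $\delta\le1$. If $\delta>1$, then $D_q>0$ by (6.3). Put $s=\log(D_0/D_q)$. The Cauchy–Schwarz inequality and (6.1) give
$$\|b-a\|^2\le\Sigma\sum_{l<q}\frac{D_l^2-D_{l+1}^2}{D_l^2+D_{l+1}^2}
=\Sigma\sum_{l<q}\tanh\left(\log\frac{D_l}{D_{l+1}}\right)\le s\Sigma .$$
By (6.3), $\delta-1\le1/(e^s-1)<1/s$. Therefore $(\delta-1)\|b-a\|^2<\Sigma$, as required.

Finally, since $p\ge1$, (6.2) shows that the iterates satisfy
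$$\|x_k-x\|^2\le\|x_{k-1}-x\|^2-D(x_{k-1})^2\qquad(x\in C).$$
Thus $D(x_k)\to0$, and every weak cluster point lies in $C$, because $D$ is convex and continuous. A sequence whose distance to each point of $C$ is nonincreasing, and whose weak cluster points all lie in $C$, converges weakly [3, Theorem 2.16]. ∎

We do not claim that this limit is the projection of $f$ onto $C$.

## 7. Evaluation and Future Work.

When $q$ divides $p$, the parameter $\chi=-np\log(1-\sigma^2/n)$ lies between $p\sigma^2$ and $2p\sigma^2$. In general position, the worst-case speed-up therefore tends to
$$(1+\theta)\,\frac{p}{p+q}=4.591\ldots\times\frac{p}{p+q}$$
as $\sigma\to0$. No gap between eigenvalues is needed. For fixed $p$, the guarantee (4.7) is best at $q=1$, which answers the worst-case form of the question about repetition counts in [2].

For $p=q$, acceleration is guaranteed when $\log(1+\theta\chi)>\chi$, that is, for $\chi$ below about $2.18$. Above that threshold, there are problems on which the method loses. The comparison counts centroid steps only. The guaranteed gain is a constant factor, so it does not match the square-root dependence on the condition number achieved by conjugate gradients.

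Some cases remain open. Our sharpness result assumes that $q$ divides $p$, and its examples have dependent rows. For a fixed $n$, Theorems 4.1 and 5.1 leave the gap between $R_{n-4h}$ and $R_n$, which disappears in the limit used in Corollary 5.2(i). We have also not determined whether the bound $\mu^{p+q/N}$ is sharp for a fixed $n$ without general position.
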